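# Computational Sample Complexity Without Cryptography

Claude

*Autonomous unpublished manuscript*

## Abstract

Servedio used one-way permutations to construct classes of $k$-decision lists which an unbounded learner can learn from $O(1/\epsilon)$ examples, while a polynomial-time learner needs $\Theta(n^k/\epsilon)$. We ask how much hardness such a gap requires when the class is *explicit*, meaning that its concepts can be generated and evaluated efficiently. We first give an exact answer for learners with polynomial advice. If some disjoint NP/poly pair cannot be separated by small circuits, then an explicit class of conjunctions of VC dimension 1 forces efficient learners to use almost $n/\epsilon$ examples. If all such pairs can be separated, then every explicit class of constant VC dimension is efficiently learnable from $O(1/\epsilon)$ examples. We next obtain the full $\Theta(n^k/\epsilon)$ gap, for $k$-CNF formulae and against membership queries, assuming only that natural proofs of exponential circuit lower bounds do not exist. This assumption follows from the existence of any one-way function secure against circuits, and is not known to imply it. The same assumption yields Servedio's hardness theorem for attribute-efficient learning, whose original proof needed superpolynomially secure permutations.

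## 1 Introduction

A learning algorithm consumes both time and examples, and a learner which is short of the first may need more of the second. This paper concerns the complexity assumptions under which such a tradeoff exists.

Decatur, Goldreich and Ron [6] showed, assuming one-way functions, that an efficiently learnable class of circuits can demand polynomially more examples from efficient learners than from unbounded ones. Servedio widened the gap and simplified the concepts:

**Theorem 1 (Servedio [23]).** *If length-preserving one-way permutations exist, then for each $k\ge1$ there is a class of $k$-decision lists whose sample complexity is $O(1/\epsilon)$ for unbounded learners and $\Theta(n^k/\epsilon)$ for polynomial-time learners.*

From permutations with slightly superpolynomial security, he also obtained a class which is learnable in polynomial time, and is learnable attribute-efficiently, but not by the same algorithm. He asked whether the concepts can be simpler than decision lists, whether the assumption behind the gaps can be weakened, and whether the attribute-efficiency result follows from a standard assumption.

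Further tradeoffs have since been based on cryptographic and average-case assumptions [24, 5]. The closest later work is that of Blanc, Koch, Strassle and Tan [1]. They give classes of VC dimension 1 for which efficient learners need more than $O(\log n)$ examples if $\mathrm{RP}\ne\mathrm{NP}$. For any polynomial $p(n)\ge n$, they obtain a bound of $\Theta(p(n))$ examples if $\mathrm{NTIME}(p(n))$ requires randomized time $2^{\Omega(p(n))}$. Their concepts encode lexicographically first NP witnesses, and are generated with an NP oracle. By contrast, the classes of Theorem 1 are *explicit*: an efficient procedure takes a description and evaluates the concept it names. The familiar classes of learning theory are explicit in this sense, and we insist on this property throughout.

Our first contribution is to identify the weakest assumption under which an explicit class of bounded dimension has a gap. It is the existence of a disjoint NP/poly pair which polynomial-size circuits cannot separate. From any such pair we build one class of conjunctions for which the gap is $O(1/\epsilon)$ versus $n^{1-\tau}/\epsilon$, for every $\tau>0$. Conversely, if all such pairs are separable, we give efficient learners with optimal mistake bound and $O(1/\epsilon)$ sample complexity for all explicit classes of the corresponding constant dimension. The assumption is a worst-case one. It holds, for example, if any language in $\mathrm{NP}\cap\mathrm{coNP}$ lacks polynomial-size circuits.

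Our second contribution is the full gap of Theorem 1 without a one-way permutation or even a one-way function. We assume only that there are no natural proofs [20] against circuits of size $2^{\delta\ell}$ on $\ell$ variables. The concepts are $k$-CNF formulae, a special kind of $k$-decision list, and no class of $k$-CNF formulae has an asymptotically larger gap.

Our last result derives the attribute-efficiency separation from that same assumption, using formulae whose width grows arbitrarily slowly. Together these results answer Servedio's three questions above.

All of our classes follow the layout of [23]. A concept consists of a prefix and a table. Every positive example displays the prefix, the prefix determines the table, and a label reveals at most one further bit. In [23] the prefix is an encrypted key which generates the table. We observe that it need not be an encryption. In our first construction it is a list of problem instances, and the table lists their answers. In our second it is a short fingerprint of the table, which must determine the table but is too short to help anyone predict a random one.

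We work in the nonuniform setting: learners may use polynomial advice, and assumptions refer to circuits. Remarks after the proofs give the uniform versions.

Section 2 contains definitions. Section 3 constructs a gap from an inseparable pair, and Section 4 proves the converse. Section 5 gives the $\Theta(n^k/\epsilon)$ gap, Section 6 treats attribute-efficient learning, and Section 7 lists open problems.

## 2 Preliminaries

### 2.1 Learning models

A concept class is a sequence $C=(C_n)$, where $C_n$ is a set of boolean functions on $\{0,1\}^n$. It is *explicit* if there are polynomial-size circuits $E_n(v,x)$ such that $C_n$ is exactly the set of functions $E_n(v,\cdot)$. It is *uniformly explicit* if these circuits can be constructed in polynomial time. Logarithms are to base 2, and $[N]=\{1,\dots,N\}$.

A *PAC learner* receives independent labelled examples of a target $c\in C_n$ from an arbitrary distribution. With probability at least $9/10$ it must output a circuit whose error is at most $\epsilon$. In our lower bounds it may also make *membership queries*, that is, ask for $c(x)$ at points of its choice. It is *efficient* if its running time and advice length are $\mathrm{poly}(n,1/\epsilon)$. The advice depends on $n$, $\epsilon$ and the class, but not on the target or the distribution.

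All PAC lower bounds below hold for every accuracy $\epsilon=\epsilon(n)$ with $1/\mathrm{poly}(n)\le\epsilon\le1/8$. Some such restriction is needed, since an exponentially small $\epsilon$ allows exponential time.

An *online learner* [17] predicts the label of each example in a sequence before being told it. It is *efficient* if its advice length and time per trial are $\mathrm{poly}(n)$. For a randomized learner, the mistake bound is the largest expected number of mistakes over all targets and fixed sequences.

The best mistake bound of an unbounded deterministic learner is the *Littlestone dimension* $\mathrm{Ldim}$ [17]. The empty class has dimension $-1$, and a nonempty class has dimension at least $0$. A class has dimension at least $j+1$ if and only if, for some $x$, the subclasses with $c(x)=0$ and with $c(x)=1$ both have dimension at least $j$.

### 2.2 Table classes

Fix positive integers $h,w,q$ with $h+wq\le n$, and put $N=q^w$. Write an example as $(u,z)$, where $u\in\{0,1\}^h$ and $z$ consists of $w$ blocks of $q$ variables. Any remaining variables are ignored.

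Identify $[N]$ with $[q]^w$. For $j=(j_1,\dots,j_w)$ let $t_j(z)=z_{1,j_1}\wedge\dots\wedge z_{w,j_w}$, and let $e_j$ be the value of $z$ in which exactly these $w$ variables are 1. For a *prefix* $p\in\{0,1\}^h$ and a *table* $y\in\{0,1\}^N$ define
$$c_{p,y}(u,z)=[u=p]\ \wedge\bigwedge_{j:\,y_j=0}\neg t_j(z).$$
This is a $w$-CNF formula, and a conjunction when $w=1$. It satisfies $c_{p,y}(p,e_j)=y_j$. A *table class* consists of the constant 0 together with any set of concepts $c_{p,y}$ having distinct prefixes.

**Lemma 2.** *A table class has VC dimension at most 1. An unbounded learner can learn it with one mistake, or from $\lceil3/\epsilon\rceil$ examples. In time $\mathrm{poly}(n,N,1/\epsilon)$ it can be learned with $N+1$ mistakes, or from $O((h+N)/\epsilon)$ examples.*

**Proof.** One positive example determines the target. Hence no two points are shattered, and an unbounded learner may predict 0 until it sees a positive example. If the positive examples have weight more than $\epsilon$, then $\lceil3/\epsilon\rceil$ draws all miss them with probability at most $e^{-3}<1/10$.

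The fast learner also predicts 0 until the first positive example, from which it reads $p$. It then uses the hypothesis $c_{p,y'}$. Initially $y'=0^N$, and each positive example $(p,z)$ sets $y'_j=1$ for all $j$ with $t_j(z)=1$. We always have $y'\le y$, so the hypothesis has no false positives, and each later mistake changes a bit of $y'$. This gives the mistake bound. The hypothesis is consistent with all examples seen and belongs to a set of size $2^{h+N}+1$, so Occam's Razor [3] gives the sample bound. ∎

For $L\le N$, let $\mathcal D_{p,L}$ put weight $8\epsilon/L$ on each of $(p,e_1),\dots,(p,e_L)$. It puts the remaining weight on $(p',0)$, where $p'$ is $p$ with its first bit flipped. This last point has label 0. A hypothesis with error at most $\epsilon$ under $\mathcal D_{p,L}$ is wrong on at most $L/8$ of the points $(p,e_j)$, $j\in[L]$.

A sample from $\mathcal D_{p,L}$ is specified by a *schedule*, which lists for each draw either an index in $[L]$ or a blank. The distribution of the schedule does not depend on $p$ or $y$.

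A PAC learner is *$L$-frugal* if it uses at most $L/(200\epsilon)$ examples and at most $L/25$ membership queries. Its schedule then has at most $L/25$ non-blank entries in expectation. An online learner is *$L$-frugal* if its mistake bound is at most $L/25$. The *size* of a learner is its running time plus its advice length. When we run a learner on a function outside the class, we cut it off at its time, sample and query bounds.

## 3 A Construction Using Inseparable Pairs

This section establishes the following theorem.

**Theorem 3.** *If some disjoint NP/poly pair is inseparable, then there is an explicit class $C$ of conjunctions with these properties:*

- *An unbounded learner can learn $C$ from $O(1/\epsilon)$ examples, or with one mistake.*
- *An efficient learner can learn $C$ from $O(n/\epsilon)$ examples, or with $O(n)$ mistakes.*
- *For every $\tau>0$, every efficient PAC learner uses more than $n^{1-\tau}/\epsilon$ examples or more than $n^{1-\tau}$ membership queries, for infinitely many $n$. Every efficient online learner has mistake bound more than $n^{1-\tau}$ for infinitely many $n$.*

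### 3.1 Disjoint pairs

A *disjoint NP/poly pair* consists of two disjoint languages $A,B$, each accepted by polynomial-size nondeterministic circuits. A *separator* is a family of polynomial-size deterministic circuits which outputs 1 on $A$ and 0 on $B$. The pair is *inseparable* if it has no separator.

The uniform version of this notion was studied by Grollmann and Selman [10]. Inseparability is not known to imply any average-case hardness. Indeed, Impagliazzo [15] gives an oracle relative to which NP is easy on average while $\mathrm{NP}\cap\mathrm{coNP}$ requires exponential-size circuits.

### 3.2 The concept class

Let $(A,B)$ be an inseparable pair. Put $U_m=(A\cup B)\cap\{0,1\}^m$, and let $\chi$ equal 1 on $A$ and 0 on $B$.

For $n\ge32$ take $w=1$ and $h=q=N=\lfloor n/2\rfloor$. For each $m$ with $1\le m\le n/4$, let $L=\lfloor n/(4m)\rfloor$. For each $a_1,\dots,a_L\in U_m$, the class $C_n$ contains the concept $c_{p,y}$ defined as follows:

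- $p$ consists of $m$ written in $\lceil\log(n+1)\rceil$ bits, then $a_1,\dots,a_L$, then zeros.
- $y$ consists of $\chi(a_1),\dots,\chi(a_L)$, then ones.

The class also contains the constant 0, which is its only member when $n<32$.

Since $A$ and $B$ are disjoint, $p$ determines $y$, so $C_n$ is a table class. To see that $C$ is explicit, let a description list $m$, the strings $a_i$, their claimed labels, and a witness for each claim. The evaluator checks the witnesses and outputs 0 if the description is invalid.

### 3.3 Proof of Theorem 3

Lemma 2 gives the first two properties. The third rests on the next lemma, which adapts Schapire's principle that learnability yields small circuits [22]. The difference is that the target itself is already small. We extract a small circuit for $\chi$ by distributing its instances among many targets.

**Lemma 4.** *Let $L=\lfloor n/(4m)\rfloor$. If $C_n$ has an $L$-frugal learner of size $t$, then a circuit of size $\mathrm{poly}(n,t)$ agrees with $\chi$ on all of $U_m$.*

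**Proof.** We may assume that $U_m$ is nonempty. Let $\mu$ be any distribution on it. We first find a small circuit with error at most $1/3$ under $\mu$.

Draw $a_1,\dots,a_L$ independently from $\mu$, and let $c_{p,y}$ be the corresponding concept. Independently draw a uniform index $I\in[L]$. We will predict $y_I=\chi(a_I)$ from $p$ and the other entries of $y$.

If the learner is online, present $(p,e_1),\dots,(p,e_I)$ in order and output its last prediction. This uses only the labels $y_1,\dots,y_{I-1}$. It is wrong with probability at most $1/25$.

If it is a PAC learner, let the *real run* be its execution with target $c_{p,y}$ and distribution $\mathcal D_{p,L}$. The resulting hypothesis is wrong at $(p,e_I)$ with probability at most $1/10+1/8$. Let $y'$ be $y$ with entry $I$ set to 1. The *simulated run* uses the same coins and schedule, but takes its labels and query answers from $c_{p,y'}$. It can be carried out without knowing $y_I$.

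Call an index $i$ *exposed* if it occurs in the schedule, or if the real run makes a query $(p,z)$ for which $i$ is the only index with $z_i=1$ and $y_i=0$. Each query exposes at most one index, so the expected number of exposed indices is at most $2L/25$. Since $I$ is independent of the real run, it is exposed with probability at most $2/25$.

The functions $c_{p,y}$ and $c_{p,y'}$ differ at $(u,z)$ only when $u=p$ and $I$ is the only index $i$ with $z_i=1$ and $y_i=0$. So if $I$ is not exposed, induction on the oracle calls shows that the two runs coincide. The simulated hypothesis therefore predicts $y_I$ with error at most
$$\frac1{10}+\frac18+\frac2{25}<\frac13 .$$

In either case, by averaging we can fix $I$, the coins, the schedule, and all $a_i$ with $i\ne I$ together with their labels. This leaves a circuit with input $a_I$ and error at most $1/3$ under $\mu$. Its size is bounded by a quantity $t'=\mathrm{poly}(n,t)$ which does not depend on $\mu$.

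By the minimax theorem, there is a distribution over circuits of size at most $t'$ which errs with probability at most $1/3$ on each fixed $a\in U_m$. The majority of $O(m)$ independent draws errs on each $a$ with probability less than $2^{-m}$. Hence some such majority is correct on all of $U_m$. ∎

Suppose that an efficient learner stays within the bounds of the third property for some $\tau>0$ and all large $n$. Given $m$, take $n=m^{c}$ with $c=\max\{2,\lceil2/\tau\rceil\}$. For large $m$ we have $L\ge200n^{1-\tau}$, so the learner is $L$-frugal. Lemma 4 then supplies circuits of size $\mathrm{poly}(m)$ which separate $A$ from $B$. This contradiction proves Theorem 3. ∎

If $A,B\in\mathrm{NP}$, the class is uniformly explicit. If the pair requires superpolynomial size at all large lengths, taking $m=\lfloor n^{1/c}\rfloor$ gives the lower bounds at all large $n$.

## 4 The Assumption Is Necessary

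We now prove a converse, which applies to arbitrary explicit classes.

**Theorem 5.** *Suppose that every disjoint NP/poly pair has a separator. Let $C$ be explicit and let $d\ge1$ be a constant.*

- *If every $C_n$ has VC dimension at most $d$, then $C$ has an efficient PAC learner using $\lceil10d/\epsilon\rceil$ examples and no queries.*
- *If every $C_n$ has Littlestone dimension at most $d$, then $C$ has an efficient deterministic online learner making at most $d$ mistakes.*

The polynomials bounding the running times depend on $C$ and $d$. Neither learner tries to find a consistent concept, a task for which separators give no evident help.

### 4.1 Combinatorial preliminaries

Let $Z$ be finite and let $\mathcal H\subseteq\{0,1\}^Z$. The *one-inclusion graph* has vertex set $\mathcal H$, and joins two labellings when they differ at exactly one point.

**Theorem 6 (Sauer [21]; Haussler, Littlestone and Warmuth [12]).** *If $\mathcal H$ has VC dimension at most $d$, then $|\mathcal H|\le(|Z|+1)^d$. Moreover, its one-inclusion graph has an orientation in which every out-degree is at most $d$.*

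It is known that learning requires only a way to name one unrealized labelling of any $d+1$ points. This idea appears in the work of Bousquet et al. [4] and in the theory of computable learning [26, 7]; see [8] for an online analogue. Our new step is to obtain such labellings efficiently from separators.

**Lemma 7.** *Under the hypotheses of the first part of Theorem 5, there are polynomial-size circuits $F$ which map each $X=(x_1,\dots,x_{d+1})\in(\{0,1\}^n)^{d+1}$ to a string in $\{0,1\}^{d+1}$ different from $(c(x_1),\dots,c(x_{d+1}))$ for every $c\in C_n$.*

**Proof.** Call a string $\pi$ of length at most $d+1$ *full for $X$* if each of its extensions to length $d+1$ is realized on $X$ by a concept. Fullness is an NP/poly property, since a witness consists of at most $2^{d+1}$ concept descriptions.

For $i=0,\dots,d+1$ we construct polynomial-size circuits $F_i$ such that $F_i(X)$ has length $i$ and is never full for $X$. The empty string serves as $F_0(X)$, because $X$ is not shattered. Given $F_i$, put
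$$A=\{X: F_i(X)0\text{ is full for }X\},\qquad B=\{X: F_i(X)1\text{ is full for }X\}.$$
Both sets are in NP/poly. They are disjoint, since otherwise $F_i(X)$ would be full for some $X$.

Take a separator, and let $F_{i+1}(X)$ be $F_i(X)$ followed by the separator's output on $X$. If the output is 1 then $X\notin B$, and if it is 0 then $X\notin A$. In both cases $F_{i+1}(X)$ is not full. There are constantly many steps, so $F=F_{d+1}$ has polynomial size. ∎

### 4.2 Proof of Theorem 5

**The PAC learner.** For $Z\subseteq\{0,1\}^n$, let $\mathcal H(Z)$ be the set of labellings of $Z$ which differ from $F(X)$ on every $(d+1)$-element subset $X\subseteq Z$, listed in lexicographic order. This set contains the restriction of the target to $Z$, and it has VC dimension at most $d$.

Restricting a member of $\mathcal H(Z)$ to a subset $Z'$ gives a member of $\mathcal H(Z')$. We can therefore list $\mathcal H(Z)$ by adding one point at a time, trying both labels, and discarding forbidden extensions. By Theorem 6 all the lists have size at most $(|Z|+1)^d$, so this takes time $\mathrm{poly}(n,|Z|)$.

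An orientation with out-degrees at most $d$ can then be found by bipartite matching: match each edge to one of $d$ copies of one of its endpoints, and direct it away from that endpoint. Use a deterministic algorithm, so that the orientation depends only on $Z$.

The learner draws $M=\lceil10d/\epsilon\rceil$ examples and outputs a circuit for the following rule. On input $x$, if $x$ occurs in the sample, repeat its label. Otherwise let $Z$ consist of $x$ and the sample points. Either one or two members of $\mathcal H(Z)$ agree with the sample. If there is one, predict its value at $x$. If there are two, they form an edge, and we predict the value at $x$ of its head.

The analysis is that of [12]. Fix $M+1$ points and predict each from the other $M$. An error is possible only at a point which occurs once. All such predictions use the same oriented graph, and each error corresponds to a different edge leaving the target's vertex. So there are at most $d$ errors. By symmetry, the expected error of the hypothesis is at most $d/(M+1)<\epsilon/10$. Markov's inequality completes the proof of the first part.

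**The online learner.** For a sequence $S$ of labelled examples, let $C_S$ be the set of concepts in $C_n$ consistent with $S$. For each constant $j\ge0$, the condition $\mathrm{Ldim}(C_S)\ge j$ is in NP/poly. A witness is a complete binary tree of depth $j$, with a point at each internal node and, at each leaf, the description of a concept consistent with $S$ and with the path to that leaf.

For $i=0,\dots,d+1$ we construct a set $G_i\in\mathrm{P/poly}$ of sequences of length $i$ such that
$$S\in G_i\quad\Longrightarrow\quad \mathrm{Ldim}(C_S)\le d-i. \tag{1}$$
Let $G_0$ contain the empty sequence. Given $G_i$ with $i\le d$, define for $\beta\in\{0,1\}$
$$A_\beta=\{(S,x): S\in G_i\text{ and }\mathrm{Ldim}(C_{S,(x,\beta)})\ge d-i\}.$$
These sets are in NP/poly, and they are disjoint by (1). Let $P_i$ be a separator which outputs $\beta$ on $A_\beta$. Let $G_{i+1}$ consist of the sequences $S,(x,\beta)$ with $S\in G_i$ and $P_i(S,x)\ne\beta$. This set is in P/poly. Each of its members has $(S,x)\notin A_\beta$, which gives (1) for $i+1$.

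The learner stores the sequence $S$ of examples on which it has erred, and predicts $P_{|S|}(S,x)$. After $i$ mistakes we have $S\in G_i$. After $d+1$ mistakes, (1) would make $C_S$ empty, although it contains the target. ∎

The same proof gives ordinary polynomial-time learners if $C$ is uniformly explicit and all disjoint NP pairs have polynomial-time separators.

**Corollary 8.** *The following are equivalent.*

1. *Some disjoint NP/poly pair is inseparable.*
2. *Some explicit class of conjunctions has the three properties in Theorem 3.*
3. *For some constant $d\ge1$, an explicit class of VC dimension at most $d$ cannot be learned efficiently from $\lceil10d/\epsilon\rceil$ examples.*
4. *For some constant $d\ge1$, an explicit class of Littlestone dimension at most $d$ cannot be learned efficiently with $d$ mistakes.*

**Proof.** Theorem 3 shows that (1) implies (2). Statement (2) implies (3) and (4) with $d=1$. By Theorem 5, each of (3) and (4) implies (1). ∎

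So if efficiency costs even one extra mistake for some explicit class of constant dimension, it costs almost $n$ mistakes for a class of conjunctions.

Corollary 8 also bears on the NP oracle in [1]. Deriving a gap for an explicit class of bounded dimension from $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ would amount to deriving an inseparable pair from that hypothesis. No such implication is known, and its uniform analogue fails relative to an oracle [14].

Finally, the conjunctions cannot be made monotone. A monotone conjunction is determined by its values on the $n$ points having exactly one zero. A class of them with VC dimension $d$ thus has at most $(n+1)^d$ members. These fit in the learner's advice, and the tests used above can then be decided by exhaustive search.

## 5 The Full Gap

We next obtain the gap of Theorem 1 from a weaker kind of assumption.

**Theorem 9.** *Suppose that there are no natural proofs, in the sense of Definition 10. For each $k\ge1$ there are a constant $\gamma>0$ and an explicit class $C^k$ of $k$-CNF formulae with these properties:*

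- *An unbounded learner can learn $C^k$ from $O(1/\epsilon)$ examples, or with one mistake.*
- *An efficient learner can learn $C^k$ from $O(n^k/\epsilon)$ examples, or with $O(n^k)$ mistakes.*
- *Every efficient PAC learner uses more than $\gamma n^k/\epsilon$ examples or more than $\gamma n^k$ membership queries, for all large $n$. Every efficient online learner has mistake bound more than $\gamma n^k$ for all large $n$.*

### 5.1 Natural proofs

Let $\mathrm{Easy}(\ell,\sigma)$ be the set of truth tables of $\ell$-variable functions which have circuits with at most $\sigma$ gates of fan-in two. A *cover* of $Y\subseteq\{0,1\}^N$ is a circuit which accepts every string in $Y$ and at most half of $\{0,1\}^N$. The strings rejected by a small cover of $\mathrm{Easy}(\ell,\sigma)$ form a natural property in the sense of Razborov and Rudich [20].

**Definition 10.** *We say that there are* no natural proofs *if, for all constants $\delta,c>0$ and all sufficiently large $\ell$, the set $\mathrm{Easy}(\ell,2^{\delta\ell})$ has no cover of size at most $2^{c\ell}$.*

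This holds if there is a one-way function secure against polynomial-size circuits, by the argument of [20]. Such a function yields pseudorandom functions [11, 9]. Take the key length to be $2^{\delta'\ell}$ for a small constant $\delta'>0$, and restrict the functions to $\ell$ input bits. Their truth tables lie in $\mathrm{Easy}(\ell,2^{\delta\ell})$. A cover of size $2^{c\ell}$ would distinguish them from random tables with advantage $1/2$, in size polynomial in the key length.

No converse is known. Hirahara [13] relates the existence of such natural properties to the *worst-case* complexity of approximating circuit size.

### 5.2 The concept class

Let $w\ge1$ and let $q$ be a power of two. Put
$$N=q^w,\qquad \ell=\log N,\qquad \sigma=\lfloor\sqrt q\rfloor,\qquad Y_{w,q}=\mathrm{Easy}(\ell,\sigma)=\mathrm{Easy}\big(\ell,2^{\ell/(2w)}\big).$$
If $\ell\le\sigma$, each of the circuits involved can be encoded in $b$ bits, where $\sigma\le b=O(\sigma\log\sigma)$. Thus $|Y_{w,q}|\le2^b$. Set $h=4b$. We call $(w,q)$ *admissible for $n$* if
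$$q\ge100,\qquad \ell\le\sigma,\qquad h\le q/10,\qquad (w+1)q\le n .$$

For $\alpha$ in the field $\mathrm{GF}(2^h)$, define the fingerprint of $y\in\{0,1\}^N$ to be the $h$-bit string
$$\varphi_\alpha(y)=\sum_{j=1}^N y_j\,\alpha^{j-1}.$$
Two distinct strings collide for fewer than $N\le2^b$ values of $\alpha$. Hence $\varphi_\alpha$ fails to be injective on $Y_{w,q}$ for at most a fraction $2^{2b}\cdot2^{b}/2^{4b}=2^{-b}$ of all $\alpha$. Fix an $\alpha$ for which it is injective, and define
$$C(w,q)=\{0\}\cup\{c_{\varphi_\alpha(y),\,y}: y\in Y_{w,q}\}.$$

This is a table class. A concept is described by a circuit for its table, from which we can compute $y$, then $\varphi_\alpha(y)$, and then any label, in time $\mathrm{poly}(n,N)$. Malformed descriptions, and one reserved description, denote the constant 0.

Fingerprints [16] and the use of hashing to name the members of a sparse set [25] are standard. The random element $\alpha$ has a role similar to the receiver's random string in Naor's commitment scheme [18]. What matters here is that the prefix can be computed from *any* table, whether or not that table has a small circuit.

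### 5.3 Proof of Theorem 9

Learning algorithms for circuits are known to yield natural properties; see [19]. The following lemma shows that a modest saving in examples is enough, even for a class which a single positive example identifies.

**Lemma 11.** *Let $(w,q)$ be admissible for $n$. If $C(w,q)$ has an $N$-frugal learner of size $t$, then $Y_{w,q}$ has a cover of size $\mathrm{poly}(n,N,t)$. The polynomial does not depend on $w$ or $q$.*

**Proof.** We construct tests $T_\omega$ of polynomial size, indexed by a random choice $\omega$, such that:

(i) each $y\in Y_{w,q}$ is accepted with probability at least $1/2$;

(ii) for each $\omega$, at most $2^{0.9N}$ strings are accepted.

We use the standard estimate that at most $2^{H_2(1/8)N}\le2^{0.55N}$ subsets of $[N]$ have size at most $N/8$, where $H_2$ is binary entropy. On input $y\in\{0,1\}^N$, each test begins by computing $p=\varphi_\alpha(y)$.

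Suppose the learner is online, and let $\omega$ be its coins. The test presents $(p,e_1),\dots,(p,e_N)$ with labels $y_1,\dots,y_N$, and accepts if the learner makes at most $N/8$ mistakes. For $y\in Y_{w,q}$, Markov's inequality bounds the probability of rejection by $8/25$, which gives (i). For fixed $\omega$, the string $y$ can be recovered from $p$ and the set of trials with mistakes, by replaying the learner. So at most $2^{h+0.55N}$ strings are accepted. Since $h\le N/10$, this gives (ii).

Suppose instead that it is a PAC learner. Let $\omega$ consist of its coins and a schedule for $\mathcal D_{p,N}$. If the schedule has more than $N/5$ non-blank entries, the test rejects. Otherwise it runs the learner, answering all examples and queries according to $c_{p,y}$. It accepts if the hypothesis $f$ satisfies $f(p,e_j)=y_j$ for all but at most $N/8$ indices $j$.

The schedule is rejected with probability at most $1/5$. Hence each $y\in Y_{w,q}$ is accepted with probability at least $9/10-1/5$, which gives (i). For fixed $\omega$, the string $(f(p,e_j))_{j\in[N]}$ is determined by $p$, at most $N/5$ labels, and at most $N/25$ query answers. An accepted $y$ lies within distance $N/8$ of this string. The number of accepted strings is therefore at most
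$$2^{\,h+N/5+N/25+0.55N}\le2^{0.89N},$$
which gives (ii).

Now choose $b+1$ independent values of $\omega$. By (i), a fixed $y\in Y_{w,q}$ is rejected by all these tests with probability at most $2^{-b-1}$. So for some choice, their disjunction accepts all of $Y_{w,q}$. By (ii) it accepts at most $(b+1)2^{0.9N}\le N2^{0.9N}\le2^{N-1}$ strings, as $N\ge100$. It is the required cover. ∎

To prove the theorem, take $w=k$ and let $q$ be the largest power of two with $(k+1)q\le n$. This pair is admissible for all large $n$, since $\ell=O(\log n)$ and $h=O(\sqrt n\log n)$. Put $C^k_n=C(k,q)$ for these $n$, and $C^k_n=\{0\}$ otherwise. We have
$$\big(n/(2k+2)\big)^k<N\le n^k .$$
Thus $C^k$ is explicit, and Lemma 2 gives the first two properties.

Let $\gamma=(2k+2)^{-k}/200$. An efficient learner which violates the third property is $N$-frugal for infinitely many $n$. By Lemma 11, $\mathrm{Easy}(\ell,2^{\ell/(2k)})$ then has covers of size $2^{O(\ell)}$ for infinitely many $\ell$. This contradicts Definition 10. ∎

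The whole class of $k$-CNF formulae is efficiently learnable from $O(n^k/\epsilon)$ examples, so the lower bound is the best possible for such formulae.

The only advice used by the class is the element $\alpha$, and a random element almost always works. Consider an ordinary polynomial-time learner which is given $\alpha$, and which succeeds at some fixed rational accuracy whenever $\varphi_\alpha$ is injective on $Y_{k,q}$. If it is frugal, choosing $\alpha$ and $\omega$ at random makes $T_\omega$ a uniform distinguisher for pseudorandom functions. For such learners, one-way functions secure against uniform algorithms therefore suffice.

## 6 Hardness of Attribute-Efficient Learning

Suppose that each concept in $C_n$ depends on at most $r$ variables and has a description of at most $s$ bits. An online learner is *attribute-efficient* if its mistake bound is $\mathrm{poly}(r,s,\log n)$ [2, 23].

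The separation in [23] assumes permutations secure against time $n^{g(n)}$, where $g$ is an iterated logarithm. It produces decision lists of width $O(g(n))$. We use only the assumption of Section 5, and hence only ordinary one-way functions secure against circuits.

**Theorem 12.** *Suppose that there are no natural proofs, and let $W(n)$ be any function tending to infinity. There is an explicit class $C$ of CNF formulae of width at most $W(n)$, with $r,s=n^{o(1)}$, which has these properties:*

- *An unbounded learner can learn $C$ with one mistake.*
- *An efficient learner can learn $C$ with $O(n\log n)$ mistakes.*
- *Every efficient learner has mistake bound more than $n/25$ for all large $n$. In particular, no efficient learner is attribute-efficient.*

### 6.1 Proof of Theorem 12

For $w\ge2$, let $q(w,n)$ be the least power of two whose $w$-th power $N$ is at least $n$. Then
$$n^{1/w}\le q(w,n)<2n^{1/w},\qquad n\le N<2^wn .$$
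For each fixed $w$, apply Definition 10 with $\delta=1/(2w)$ and $c=w$. This gives a threshold $n_w$ such that, for all $n\ge n_w$, the set $Y_{w,q(w,n)}$ has no cover of size at most $n^w$.

For large $n$, let $w(n)$ be the largest integer $w$ satisfying
$$2\le w\le\min\{W(n),\log\log n\}\qquad\text{and}\qquad n_w\le n .$$
Every fixed $w\ge2$ eventually satisfies these conditions, so $w(n)\to\infty$.

Write $w=w(n)$ and $q=q(w,n)$. Then $n\le N\le n\log n$ and $q\ge n^{1/\log\log n}$. It follows that for large $n$ we have $\ell=O(\log n)\le\sigma$ and $h=O(\sqrt q\log q)\le q/10$. Also $(w+1)q=n^{o(1)}$. Hence $(w,q)$ is admissible for all large $n$. Put $C_n=C(w,q)$ for these $n$, and $C_n=\{0\}$ otherwise.

Each concept depends on at most $h+wq=n^{o(1)}$ variables. Its description consists of a $b$-bit circuit. We may also include $w$, $q$, $\alpha$ and an irreducible polynomial defining the field. The total is still $O(b)=n^{o(1)}$ bits, and a single algorithm evaluates the concept from this description in time $\mathrm{poly}(n)$.

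Lemma 2 gives the first two properties. For the third, suppose that an efficient learner has mistake bound at most $n/25\le N/25$ for infinitely many $n$. By Lemma 11 there is a constant $c$ such that $Y_{w,q}$ has a cover of size at most $n^c$ for infinitely many $n$. Once $w(n)\ge c$, this contradicts $n\ge n_{w(n)}$. ∎

By the PAC case of Lemma 11, efficient PAC learners without queries need more than $n/(200\epsilon)$ examples for the same class.

## 7 Conclusion

For explicit classes of bounded dimension, efficient learners need more examples than unbounded ones, beyond a constant factor, exactly when some disjoint NP/poly pair is inseparable. In that case the gap is almost linear already for conjunctions. The full $\Theta(n^k/\epsilon)$ gap and the attribute-efficiency separation follow from the absence of natural proofs.

Several questions remain. We have not shown that the assumption of Theorem 9 is necessary, and we do not know whether an inseparable pair alone gives a superlinear gap. Theorem 5 is limited to constant dimension because each separator enters the definition of the next pair. A characterization for growing dimension would be of interest.

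Finally, as in [23], the short descriptions in Theorem 12 are programs which generate the formulae. The formulae themselves are long. Our results therefore do not address attribute-efficient learning when description length is measured by the length of the decision list.
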